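\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Lik}{\mathcal L}
\newcommand{\tr}{\operatorname{tr}}

\title{Variable Selection using Deep Bayesian Neural Networks in Nearly Linear Dimension:\\ A Simultaneous Bernstein--von Mises Theorem and Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that an overparameterized deep Bayesian neural network (BNN) with an ordinary Gaussian prior gives calibrated and optimal variable selection when the number of inputs $P$ is as large as $n/\mathrm{polylog}(n)$. The design is Gaussian, and the regression function is an unknown, possibly nonsmooth function of a few unknown linear combinations of the inputs. For a de-biased gradient importance we show that (1) the posterior satisfies a Bernstein--von Mises (BvM) theorem for all $P$ variables at once, including the irrelevant ones; (2) a simultaneous credible region has asymptotically exact coverage, so that selection controls the family-wise error rate; and (3) a variable is detected once its importance exceeds $(2+\epsilon)\log P/n$. The constant $2$ cannot be improved even if the link function is known, and the range of $P$ is sharp up to logarithmic factors. The proof needs no identifiability of the weights and no no-bias condition.
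\end{abstract}

\section{Introduction}

A variable selection method for nonlinear regression has two tasks when the inputs are numerous. It must estimate the importance of each input without paying for the dimension of the whole problem, and it must make all $P$ decisions with a controlled probability of error. Liu \cite{liu} proposed that a deep BNN does both, with no sparsity prior. The method measures importance by the squared norm of a partial derivative and selects the variables whose simultaneous credible intervals exclude zero. It performed well in simulations where $P$ was a sizable fraction of $n$.

The theory in \cite{liu} leaves this proposal open in two ways. The dimension $P$ is fixed. Moreover, the limiting variance in its BvM theorem vanishes at an irrelevant variable, so the theorem does not determine the probability of a false selection. The usual route to a BvM theorem expands the log-likelihood with error $o(1)$, and even in regular nonlinear models it requires the squared number of parameters to be $o(n)$. A deep ReLU network is neither smooth nor identifiable, and it may have far more than $n$ parameters.

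\textbf{Summary of Contributions.} We establish the proposal for multi-index regression with Gaussian design. The network may have width up to $P/\mathrm{polylog}(n)$, and hence nearly $n^2$ weights. It is not told the number of indices.

For \emph{learning accuracy}, the square root of every importance is recovered with error $O(\sqrt{\log P/n})$ plus a vanishing relative error (Theorem \ref{t:rate}). For \emph{uncertainty quantification}, we prove a BvM theorem in the maximum norm over all variables (Theorem \ref{t:bvm}) and deduce simultaneous coverage (Theorem \ref{t:cov}). For \emph{selection}, the resulting rule attains the optimal detection threshold (Theorem \ref{t:power} and Proposition \ref{p:limits}).

The method turns high dimension into an advantage. We control the log-likelihood only up to an error $o(P)$, which is large enough to absorb the cost of learning the link and everything done by surplus neurons. This determines the length of a centered posterior draw. Gaussian integration by parts then shows that two centered draws are nearly orthogonal. Rotational symmetry converts these two facts into a Gaussian approximation of every coordinate.

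\textbf{Related Work.} Contraction rates for deep BNNs are established in \cite{pr,kk,ce}. Wang and Ro\v{c}kov\'a \cite{wr} prove BvM theorems for linear and quadratic functionals under sparse network priors, and \cite{fs,adcs} construct credible sets for the regression function. General semiparametric BvM theorems appear in \cite{cr,rosa}. These works do not give simultaneous inference on a growing number of inputs. In growing dimension, Katsevich \cite{kat} obtains a total variation BvM theorem for generalized linear models when $P^2\ll n$. The range $P\ll n$ is available in Gaussian linear regression, where the log-likelihood is exactly quadratic \cite{bon}.

The closest work on selection is Sawaya \cite{saw}. Following \cite{zsc}, it uses orthogonal invariance to prove normality of null input sensitivities for networks trained by stochastic gradient descent. It controls the false discovery rate by data splitting, and does not address posteriors or prove power guarantees. Frequentist coordinatewise inference for single-index models is studied in \cite{sui}.

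We borrow that use of invariance, and several other ideas. Posterior bounds from tests and prior mass follow \cite{ggv}. The principle that constant length and near orthogonality give Gaussian projections is from \cite{df}. Controlling overlaps by integration by parts is familiar from spin glasses \cite{gg}, and we use the identity of \cite{bz} for this purpose.

\section{Background}

Write $\ell=\log n$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the $L^2$ norm under the standard Gaussian measure.

\textbf{Regression Model.} The features have law $N(0,\Sigma)$, where $\Sigma$ is any positive definite matrix, and they are whitened before entering the network. We take $\Sigma$ as known until Proposition \ref{p:cov}. Thus we observe independent pairs
\[
y_i=f_0(x_i)+\varepsilon_i,\qquad x_i\sim N(0,I_P),\quad \varepsilon_i\sim N(0,1),\qquad i\le n,
\]
with noise independent of the inputs. We write $\PP_0,\E_0$ for their law and $\Pi_n$ for the posterior.

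\textbf{Network Prior.} With $\sigma$ the ReLU function, a network with $L$ hidden layers of width $K$ is
\begin{equation}\label{e:net}
f(x)=c_{L+1}+W_{L+1}\,\sigma\big(c_L+W_L\cdots\sigma(c_1+W_1x)\big).
\end{equation}
Under the \emph{standard prior} all parameters are independent, the weights are $N(0,2/\text{fan-in})$, and the biases are $N(0,1)$.

\textbf{Measure of Variable Importance.} Let $v_p$ be the $p$th column of $\Sigma^{-1/2}$, normalized to unit length. Then $v_p^\top\nabla$ is the partial derivative in the $p$th original feature, measured in units of its conditional standard deviation given the others. As in \cite{liu}, the target is the squared gradient norm
\[
\Psi_p=\|v_p^\top\nabla f_0\|^2=|a_p^0|^2,\qquad\text{where}\quad a_p^0=\big(\E[\nabla f_0\nabla f_0^\top]\big)^{1/2}v_p .
\]
Variable $p$ is \emph{null} if $\Psi_p=0$.

The gradient of a posterior draw also contains contributions from surplus neurons, which call for de-biasing. Let $\tilde f$ be $f$ clipped to $[-\ell,\ell]$. Let $T_t\varphi(x)=\E\varphi(e^{-t}x+\sqrt{1-e^{-2t}}\,x')$, with $x'$ standard Gaussian.

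\begin{definition}[De-biased Importance]
For a bandwidth $\tau>0$, diagonalize
$M(f)=\E[\nabla T_\tau\tilde f\,(\nabla T_\tau\tilde f)^\top]=\sum_j\lambda_jq_jq_j^\top$ and set
\[
A(f)=\sum_{\lambda_j>1/\ell}\sqrt{\lambda_j}\,q_jq_j^\top,\qquad a_p(f)=A(f)v_p,\qquad \psi_p^c(f)=|a_p(f)|^2 .
\]
\end{definition}

This is the activity score of \cite{cd}, computed from gradients averaged over a small input perturbation as in \cite{sg}. It is a function of the draw alone and makes no further use of the responses. The posterior itself is not modified.

\section{Learning Variable Importance in Growing Dimension}

\begin{assumption}[Truth]\label{a:truth}
$f_0(x)=g(U_0x)$, where $U_0\in\R^{s\times P}$ has orthonormal rows. The integer $s\ge1$ and the Lipschitz function $g$ are fixed, $\Gamma=\E[\nabla g\nabla g^\top]$ is positive definite, and $\|\nabla g(\cdot+v)-\nabla g\|\le C|v|^\gamma$ for all $v$ and some $\gamma\in(0,1/2]$.
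\end{assumption}

The matrix $U_0$ may vary with $n$ and need not be sparse. For nonconstant $g$, positivity of $\Gamma$ only says that $s$ is minimal. Every ReLU network $g$ satisfies the last condition with $\gamma=1/2$, because its gradient changes only across finitely many hyperplanes.

\begin{assumption}[Prior]\label{a:prior}
$f(x)=F(Wx)$, where $W\in\R^{K\times P}$, $K\ge s$, has i.i.d.\ centered Gaussian entries and $F$ is an independent random measurable function. The function $G(u)=F((WW^\top)^{1/2}u)$ satisfies
\[
\Pi\big(\|G-g\|^2\le\Delta/n\big)\ge e^{-\Delta},
\]
where $g$ acts on the first $s$ coordinates of $\R^K$.
\end{assumption}

\begin{assumption}[Model Size]\label{a:size}
With $k=300/\gamma$, we have $\tau\le\ell^{-k}$ and $\max\{P/n,\,K/P,\,\Delta/P\}\le\tau^k$.
\end{assumption}

Any architecture and activation may follow the first linear map. With $\tau=\ell^{-k}$ the three ratios need only be polylogarithmically small; we have not optimized the exponent. When they are polynomially small, $\tau=e^{-\sqrt\ell}$ works for every $\gamma$.

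\subsection{Rate of Posterior Concentration}

\begin{theorem}[Uniform Rate for $\psi_p^c$]\label{t:rate}
Under Assumptions \ref{a:truth}--\ref{a:size},
\[
\E_0\Pi_n\Big(\big|\sqrt{\psi_p^c(f)}-\sqrt{\Psi_p}\big|\le3\sqrt{\log P/n}+\ell^{-4}\sqrt{\Psi_p}\ \text{ for all }p\le P\Big)\to1 .
\]
\end{theorem}

The proof is in Appendix \ref{s:main}. By comparison, the prediction error of a clipped draw is at least of order $\sqrt{P/n}$, by Lemma \ref{l:one} and Bessel's inequality. Small importances are therefore learned much faster than the function, in line with the simulations of \cite{liu}. The next result, proved in Appendix \ref{s:props}, shows that ordinary networks meet the assumptions.

\begin{proposition}[Deep ReLU Networks]\label{p:relu}
Give \eqref{e:net} the standard prior, with $s\le K=o(P)$, $P\le n$ and $2\le L\le n$.

(a) If $g$ is a fixed ReLU network with between $1$ and $L-1$ hidden layers and width at most $K$, then Assumption \ref{a:prior} holds with $\Delta=CKL^2\ell^2$.

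(b) For every $g$ in Assumption \ref{a:truth} there is $c>0$ such that Assumption \ref{a:prior} holds with $\Delta=Pn^{-c}$ whenever $P\ge n^{1-c}$, $P^{1/4}\le K\le P^{1/2}$ and $L\le\ell$.
\end{proposition}

In case (a), all our theorems thus apply throughout the range
\[
KL^2\,\mathrm{polylog}(n)\ \le\ P\ \le\ n/\mathrm{polylog}(n).
\]
No genericity is required of the true network.

\subsection{Uncertainty Quantification}

Let $\bar a_p$ be the posterior mean of $a_p(f)$. Let $\zeta=(\zeta_p)_{p\le P}$ be a centered Gaussian family of vectors with
\[
\operatorname{Cov}(\zeta_p,\zeta_q)=\big(v_p^\top(I-U_0^\top U_0)v_q\big)\,U_0^\top U_0 .
\]
This law depends on neither the link nor the architecture.

\begin{theorem}[Simultaneous Bernstein--von Mises]\label{t:bvm}
Let Assumptions \ref{a:truth}--\ref{a:size} hold. Fix $J$, and let $f^1,\dots,f^J$ be independent posterior draws given the data. On an extended probability space there are independent copies $\zeta^0,\dots,\zeta^J$ of $\zeta$, with $\zeta^0$ a function of the data, such that with probability tending to one, for all $p\le P$ and $1\le j\le J$,
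\[
\big|\sqrt n(\bar a_p-a_p^0)-\zeta_p^0\big|+\big|\sqrt n(a_p(f^j)-\bar a_p)-\zeta_p^j\big|\ \le\ \ell^{-4}\big(1+\sqrt{n\Psi_p}\big).
\]
\end{theorem}

The proof is in Appendix \ref{s:main}. The sampling error and the posterior fluctuation have the same Gaussian law, jointly over all variables with $n\Psi_p\le\ell^6$. These include every variable whose selection is in doubt. For stronger variables the theorem gives a vanishing relative error. Taking $J=2$ turns the coupling into convergence of posterior probabilities, since it identifies their first two moments.

At a null variable, $\zeta_p$ is a standard Gaussian vector in $s$ dimensions. The posterior law of $n\psi_p^c$ is therefore approximately noncentral $\chi^2_s$, with noncentrality $|\zeta_p^0|^2$. The degrees of freedom equal the number of true indices, whatever the admissible width and depth.

\paragraph{Multiple Comparisons.} Fix $\alpha\in(0,1)$. Let $R_\alpha$ be the posterior $(1-\alpha)$-quantile of
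\[
\mathcal D(f)=\max_{p\le P}\big\{|a_p(f)-\bar a_p|-\ell^{-2}|\bar a_p|\big\},
\]
and put $\rho_p=R_\alpha+\ell^{-2}|\bar a_p|$. The balls with centers $\bar a_p$ and radii $\rho_p$ form a simultaneous credible region. They give the intervals $I_p=\{|a|^2:|a-\bar a_p|\le\rho_p\}$ for the importances. We select variable $p$ when $0\notin I_p$.

\begin{theorem}[Simultaneous Coverage]\label{t:cov}
Let Assumptions \ref{a:truth}--\ref{a:size} hold, with at least one null variable. Then
\[
\PP_0\big(|a_p^0-\bar a_p|\le\rho_p\text{ for all }p\le P\big)\to1-\alpha .
\]
In particular, with probability at least $1-\alpha-o(1)$, every $I_p$ contains $\Psi_p$ and no null variable is selected.
\end{theorem}

The posterior quantile adapts to arbitrary correlation among the features. For narrower networks, that correlation need not be known.

\begin{proposition}[Unknown Covariance]\label{p:cov}
Suppose also that $K\sqrt{P/n}\le\tau^k$. Run the procedure with $\Sigma$ replaced by the sample second-moment matrix of the same $n$ feature vectors. Then Theorems \ref{t:rate}--\ref{t:power} remain valid after one common rotation of the vectors $a_p(f)$, which changes neither $\psi^c_p$, the intervals nor the selected set.
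\end{proposition}

\section{Effectiveness of the Selection Rule}

Error control is useful only if relevant variables are found. We compare the rule with all competitors, including those that know the link.

\begin{theorem}[Power]\label{t:power}
In the setting of Theorem \ref{t:cov}, fix $\epsilon>0$. Any given variable with $n\Psi_p\ge(2+\epsilon)\log P$ is selected with probability tending to one. With probability tending to one, all variables with $n\Psi_p\ge(8+\epsilon)\log P$ are selected.
\end{theorem}

The threshold is the same for main effects and for pure interactions of any order.

\begin{proposition}[Sharpness]\label{p:limits}
(a) Let $\Sigma=I$, $P\to\infty$, $P\le n$ and $\epsilon\in(0,2)$, and let $g$ in Assumption \ref{a:truth} be known. Consider any rule whose probability of a false selection is at most $\alpha+o(1)$ when $U_0=(I_s,0)$. For some $U_0$ and some $p$ with $n\Psi_p=(2-\epsilon)\log P$, it selects $p$ with probability at most $\alpha+o(1)$.

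(b) If $P\ge2n$, then for every rotation-invariant prior, every $f_0$ and every $p$,
\[
\E_0\int\psi_p^c\,d\Pi_n\le 6n\ell^2/(\tau P).
\]
\end{proposition}

With $\tau=\ell^{-k}$, part (b) shows that the posterior importance of even the strongest variable collapses to zero once $P\ge n\ell^{k+3}$. Hence the range of Theorem \ref{t:rate} is sharp up to logarithmic factors.

\section{Discussion and Future Directions}

In Gaussian multi-index regression, a deep BNN with a standard prior handles multiple comparisons with no first-order loss in the detection threshold, up to nearly linear dimension. Beyond the symmetry of the first layer, the only requirement is a prior mass bound of the kind used for contraction rates.

Several restrictions remain. The proof uses Gaussian inputs, known noise variance and a first layer narrower than the input. The results concern the de-biased importance, and we make no claim about the unprocessed gradient norm of a draw. Large importances are covered with a vanishing relative margin, not at the root-$n$ scale. Finally, the results are asymptotic and concern the exact posterior. Non-Gaussian designs, the regime $P\asymp n$ and approximate samplers are natural next questions.

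\appendix

\section{Preliminaries}

Constants $C,c$ depend only on $g$ and $J$, matrix $O(\cdot)$ terms are in Frobenius norm, and $n$ is large. Put
\[
r=\tau^k,\qquad \omega=\sqrt{P/n},\qquad m=P-s,\qquad d=sm .
\]
Then $\omega^2\le r$, $1\le K\le rP$, $r\ge n^{-1/2}$ and $\ell\le r^{-1/k^2}$. Assumption \ref{a:prior} weakens as $\Delta$ grows, so we take $\Delta=rP$. ``With high probability'' (w.h.p.) means with probability at least $1-C\sqrt r$.

Choose coordinates $x=(z,\xi)\in\R^s\times\R^m$ with $z=U_0x$, and identify $\R^{s\times m}$ with $\R^d$. For a function $f$, put $h=\tilde f-f_0$. Let $\mathbf f$, $\mathbf h$ and $\varepsilon$ be the vectors with entries $(f-f_0)(x_i)$, $h(x_i)$ and $y_i-f_0(x_i)$. The likelihood ratio is $\Lik(f)=\exp(\varepsilon\cdot\mathbf f-|\mathbf f|^2/2)$.

We use standard Bernstein, net and sample covariance bounds \cite{ver}. We also use two Chernoff bounds, for i.i.d.\ $X_i\ge0$ and for a noncentral chi-square:
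\begin{equation}\label{e:lower}
\PP\Big(\sum_{i\le n} X_i\le \tfrac n2\E X_1\Big)\le e^{-n(\E X_1)^2/(8\E X_1^2)},\qquad
\PP\big(\chi_q^2(\nu)\le q+\tfrac\nu2\big)\le e^{-\nu^2/(16(q+2\nu))}.
\end{equation}

\paragraph{Coordinates on planes.} An $s$-frame is a matrix with $s$ orthonormal rows. A uniform $s$-frame in $\R^P$ can be written
\begin{equation}\label{e:chart}
U=R\,(I+BB^\top)^{-1/2}(I,B),
\end{equation}
where $R$ is uniform on $O(s)$ and independent of $B\in\R^{s\times m}$. The matrix $B$ has the matrix Cauchy density, proportional to $\det(I+BB^\top)^{-P/2}$. Call $b=\sqrt n\,\Gamma^{1/2}B$ the \emph{coordinate} of the row space of $U$. Let $\kappa$ be its density at zero, which is its maximal density, and set
\[
\mathcal V=\kappa\,(2\pi e)^{d/2}.
\]
A ball of radius $\rho$ in $\R^d$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Since $B$ has the law of $G_1^{-1}G_2$ for standard Gaussian matrices $G_1,G_2$, we have $\PP(|B|\le n)\ge1/2$. It follows that $\mathcal V\ge e^{-CP\ell}$.

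\paragraph{A smoothed score.} Mollifying $\nabla g$ at scale $t^{1/4}$ changes it by $O(t^{\gamma/4})$ in $L^2$ and makes it $Ct^{-1/4}$-Lipschitz. Hence $\|T_t\nabla g-\nabla g\|\le Ct^{\gamma/4}$. For $t\in[r^{1/5},2\tau]$ define
\[
\Gamma_t=\E[T_t\nabla g\,(T_t\nabla g)^\top]=\Gamma+O(t^{\gamma/4}),\qquad \phi=\Gamma_t^{-1/2}T_t\nabla g .
\]
Then $\E\phi\phi^\top=I$, $|\phi|\le C$, and the Jacobian satisfies $|\nabla\phi|\le C/\sqrt t$.

Define $\Phi:\R^d\to\R^n$ by $(\Phi b)_i=n^{-1/2}\phi(z_i)^\top b\,\xi_i$. The rows of $\sqrt n\,\Phi$ are independent, isotropic and sub-Gaussian, so w.h.p.\ $\|\Phi^\top\Phi-I\|_{\rm op}\le C\omega$. Since $\phi$ is analytic, each fixed hyperplane contains a row with probability zero, and $\Phi$ has full rank almost surely. Put $\bar\Phi=\Phi(\Phi^\top\Phi)^{-1/2}$ and
\[
S=\bar\Phi^\top\varepsilon,\qquad \varepsilon_\perp=\varepsilon-\bar\Phi S,\qquad \hat b(f)=\bar\Phi^\top\mathbf f,\qquad b(f)=\sqrt n\,\E[h(x)\phi(z)\xi^\top].
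\]
Under $\PP_0$, $S$ is a standard Gaussian $s\times m$ matrix, independent of the design and $\varepsilon_\perp$. Bessel's inequality gives $|b(f)|\le\sqrt n\|h\|$.

\section{The Geometry of Posterior Draws}

\begin{lemma}[Evidence]\label{l:ev}
W.h.p., $\int\Lik\,d\Pi\ge\mathcal V\exp(-r^{\gamma/3}P)$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a known link.} Write $W=(WW^\top)^{1/2}O$. The frame $O$ is uniform and independent of $G$, and $f=G(O\,\cdot)$. Let $\Pi'$ be the prior conditioned on $\|G-g\|^2\le\Delta/n$. Put $Z'=\int\Lik\,d\Pi'$ and $Z_0=\int\Lik(g(U\cdot))\,dU$, with $U$ a uniform $s$-frame. Let $Q'$ and $Q_0$ be the data laws with densities $Z'$ and $Z_0$ with respect to $\PP_0$.

Convexity gives $\mathrm{KL}(Q_0\|Q')\le\Delta/2$, so $\E_{Q_0}(\log(Z_0/Z'))_+\le\Delta/2+1$. The ratio $Z_0/Z'$ is unchanged when all inputs are rotated together. Also, $Q_0$ is the law of the true data after a uniform rotation. The ratio therefore has the same law under $\PP_0$ and $Q_0$. By Markov's inequality, w.h.p.
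\[
\int\Lik\,d\Pi\ge e^{-\Delta}Z'\ge e^{-2\sqrt rP}Z_0 .
\]

\emph{Step 2: a pointwise expansion.} In \eqref{e:chart}, restrict to $|R-I|\le1/n$, which has probability at least $e^{-C\ell}$, and to $|b|\le4\sqrt d$. There $|B|\le C\omega$, and the density of $b$ is at least $\kappa e^{-CP\omega^2}$.

Fix such $(R,b)$. Put $D=g(Ux)-g(z)$, $D_1=\nabla g(z)^\top B\xi$ and $D_2=D-D_1$. All three have sub-Gaussian norm $O(\omega)$, and $n\|D_1\|^2=|b|^2$. We have $|Ux-z-B\xi|\le C\omega^2|z+B\xi|$. Integrating $\nabla g$ from $z$ to $z+B\xi$ and using Assumption \ref{a:truth} then gives $\|D_2\|\le C\omega^{1+\gamma}$.

At probability level $e^{-3d}$, the Bernstein deviation of either sum of squares below is at most $C\omega^2\sqrt{nd}\le CP\omega$. So, outside an event of probability $3e^{-3d}$,
\[
\sum_i D(x_i)^2\le|b|^2+CP\omega^\gamma,\qquad\sum_i D_2(x_i)^2\le CP\omega^{2\gamma},\qquad\sum_i\varepsilon_iD_2(x_i)\ge-CP\omega^\gamma .
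\]
With $S_0=n^{-1/2}\sum_i\varepsilon_i\Gamma^{-1/2}\nabla g(z_i)\xi_i^\top$, these inequalities imply
\begin{equation}\label{e:lan}
\log\Lik(g(U\cdot))\ge S_0\cdot b-|b|^2/2-CP\omega^\gamma .
\end{equation}

\emph{Step 3: integration.} Given $(z_i,\varepsilon_i)_i$, the columns of $S_0$ are i.i.d.\ Gaussian, and their covariance is an average of $n$ independent matrices with mean $I$. Thus $|S_0|^2$ has mean $d$ and variance $O(P)$, and w.h.p.\ it is within $r^{1/4}P$ of $d$.

The density of $N(S_0,I_d)$ is at most $(2\pi)^{-d/2}$. By Fubini's theorem and the volume bound, the mass it gives to those $|b|\le4\sqrt d$ for which \eqref{e:lan} fails, averaged over the allowed $R$, has expectation at most $3(4e^{-5/2})^d$. Integrating \eqref{e:lan} over the remaining $(R,b)$ gives, w.h.p.,
\[
Z_0\ge\tfrac12\,\kappa\,(2\pi)^{d/2}\exp\big(|S_0|^2/2-CP\omega^\gamma-C\ell\big).
\]
All losses in the exponent are $o(r^{\gamma/3}P)$.
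\end{proof}

The next lemma shows that surplus neurons add only $O(K\ell)$ to the relevant log-volume.

\begin{lemma}[Prior Volume]\label{l:vol}
There are at most $e^{CK\ell}$ functions $b_j$ of $W$, each with prior density at most $\kappa$, such that $\|h\|\le r^{1/5}$ implies $\min_j|b(f)-b_j|\le Ct^{\gamma/4}|b(f)|+1$.
\end{lemma}

\begin{proof}
Consider the $s\times P$ matrix
\[
H=\E\big[\tilde f(x)\{\phi(z)x^\top-(\nabla\phi(z),0)\}\big]=\big(H_1,\ b(f)/\sqrt n\big).
\]
If $Wv=0$, then $\tilde f$ is constant along $v$, and Gaussian integration by parts in that direction gives $Hv=0$. The rows of $H$ therefore lie in the row space of $O$. Splitting $\tilde f=g+h$ gives
\[
H_1=\E[\phi\nabla g^\top]+O(\|h\|/\sqrt t)=\Gamma^{1/2}+O(t^{\gamma/4}).
\]
Hence the rows of $H$ span an $s$-plane inside the row space of $O$. It has $|B|\le C\|h\|\le1$, and its coordinate $\Gamma^{1/2}H_1^{-1}b(f)$ is within $Ct^{\gamma/4}|b(f)|$ of $b(f)$.

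Take a $1/n$-net $\{V_j\}$ of the $s$-frames in $\R^K$, of size at most $e^{CK\ell}$. Let $b_j$ be the coordinate of $V_jO$, which is a uniform $s$-frame. The map $(U_1,U_2)\mapsto U_1^{-1}U_2=B$ is Lipschitz near frames with $|B|\le1$. So some $b_j$ is within $C/\sqrt n$ of the coordinate of our plane.
\end{proof}

\begin{lemma}[One Draw]\label{l:one}
Let $t\in[r^{1/5},2\tau]$, $u=t^{\gamma/15}$, $\eta=u^3$ and $w=\hat b(f)-S$. W.h.p., the posterior gives mass at least $1-e^{-\eta P}$ to the functions satisfying
\[
\|h\|^2\le u\omega,\qquad|\hat b(f)-b(f)|\le2u\sqrt P,\qquad|ww^\top-mI_s|+|wS^\top|\le CuP .
\]
\end{lemma}

\begin{proof}
Assumption \ref{a:size} gives $u\le C\ell^{-20}$, $\ell t^{\gamma/4}=o(\eta)$ and $\eta\ge r^{\gamma/25}$. The following event holds w.h.p.:
\[
\mathcal E=\Big\{\|\Phi^\top\Phi-I\|_{\rm op}\le C\omega,\ \ \max_i|y_i|\le\ell,\ \ |S|\le(1+\eta)\sqrt d,\ \ |\varepsilon_\perp|^2\le n-d+\ell\sqrt n\Big\}.
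\]
On $\mathcal E$ we have $\Lik(f)\le\Lik(\tilde f)e^{-|\mathbf f-\mathbf h|^2/2}$. Let $\PP_{\tilde f},\E_{\tilde f}$ refer to data generated with regression function $\tilde f$. For any data-dependent set $\mathcal B$ of functions,
\begin{equation}\label{e:ann}
\E_0\Big[1_{\mathcal E}\int_{\mathcal B}\Lik\,d\Pi\Big]\le\int\E_{\tilde f}\big[1_{\mathcal E}1_{f\in\mathcal B}\,e^{-|\mathbf f-\mathbf h|^2/2}\big]\,d\Pi(f).
\end{equation}
Put $\tilde b=\bar\Phi^\top\mathbf h$ and $\Xi=\tilde b-S$. Under $\PP_{\tilde f}$, the matrix $\Xi$ is standard Gaussian and independent of the design and $\varepsilon_\perp$. Given the design, $|\varepsilon_\perp|^2\sim\chi^2_{n-d}(|\mathbf h|^2-|\tilde b|^2)$.

\emph{Step 1: the design.} Fix $f$. For a unit $v\in\R^d$ let $X=h\,\phi^\top v\xi$. The $L^q$ norm of $h$ is at most $C\ell\sqrt q$, so Cauchy--Schwarz gives $\E|X|^q\le\|h\|(C\ell)^qq!$ for $q\ge2$. Bernstein's inequality and a net of $5^d$ directions show that, outside probability $e^{-cP\ell^2}$,
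\begin{equation}\label{e:design}
|\Phi^\top\mathbf h-b(f)|\le C\ell^3\sqrt P\,(\|h\|^{1/2}+\omega).
\end{equation}
Let $\mathcal E_f$ be the part of $\mathcal E$ on which \eqref{e:design} holds and $|\tilde b|\le2\ell\sqrt P$. Since $\tilde b=S+\Xi$, we have $\PP_{\tilde f}(\mathcal E\setminus\mathcal E_f)\le2e^{-cP\ell^2}$.

\emph{Step 2: the residual variance.} Suppose $\|h\|^2>u\omega$. Then $n\|h\|^2>u\sqrt{nP}$, which is of larger order than $\ell^2P+\ell\sqrt n$. If $|\mathbf h|^2\ge n\|h\|^2/2$ and $|\tilde b|\le2\ell\sqrt P$, the noncentrality is at least $n\|h\|^2/3$. As $\E h^4\le C\ell^4$, the two bounds \eqref{e:lower} give
\begin{equation}\label{e:test}
\PP_{\tilde f}\big(|\tilde b|\le2\ell\sqrt P,\ |\varepsilon_\perp|^2\le n-d+\ell\sqrt n\big)\le2\exp(-cn\|h\|^4/\ell^4).
\end{equation}
This is at most $2e^{-cP\ell^2}$ when $\|h\|>r^{1/5}$. Up to an additive error $Ce^{-cP\ell^2}$, we may thus restrict \eqref{e:ann} to $\|h\|\le r^{1/5}$ and to $\mathcal E_f$.

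\emph{Step 3: volume.} Under these restrictions, \eqref{e:design} and the bound on $\Phi^\top\Phi$ give $|\tilde b-b(f)|=o(\eta\sqrt P)$. Lemma \ref{l:vol} then gives an index $j$, depending only on the parameters of $f$, with $|\tilde b-b_j|\le\eta\sqrt P$. So $S'=b_j-\Xi$ is within $\eta\sqrt P$ of $S$, and $|S'|\le\rho:=(1+C\eta)\sqrt d$. For any measurable set $\mathcal A$, changing variables from $b_j$ to $S'$ gives
\begin{equation}\label{e:vol}
\sum_j\int\PP\big(|b_j-\Xi|\le\rho,\ (b_j-\Xi,\Xi)\in\mathcal A\big)\,d\Pi\ \le\ \mathcal Ve^{C\eta P}\sup_{|S'|\le\rho}\PP\big((S',\Xi)\in\mathcal A\big).
\end{equation}
Here we used the density bound $\kappa$, the volume of the ball, and $K\ell=o(\eta P)$.

Each of the following sets $\mathcal B$ contributes at most $\mathcal Ve^{C\eta P}$ times a small factor.
\begin{itemize}
\item For $\|h\|^2>u\omega$, the event in \eqref{e:test} is independent of $\Xi$, which gives the factor $2e^{-cu^2P/\ell^4}$.
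\item For $|\mathbf f-\mathbf h|>u\sqrt P$, the weight in \eqref{e:ann} gives the factor $e^{-u^2P/2}$.
\item For $|\Xi\Xi^\top-mI|+|\Xi S^\top|>uP$, we have $|\Xi\Xi^\top-mI|+|\Xi S'^\top|+\eta\sqrt P|\Xi|>uP$. For fixed $|S'|\le\rho$ this has probability at most $Ce^{-cu^2P}$, which is the factor in \eqref{e:vol}.
\end{itemize}
Since $\eta=o(u^2/\ell^4)$ and $\mathcal V\ge e^{-CP\ell}$, the union of these sets makes \eqref{e:ann} at most $\mathcal Ve^{-3\eta P}$. By Markov's inequality and Lemma \ref{l:ev}, its posterior mass is w.h.p.\ at most $e^{-\eta P}$. The same bound includes the functions discarded in Steps 1 and 2. For all other functions, $|w-\Xi|=|\hat b(f)-\tilde b|\le u\sqrt P$, and the three claims follow.
\end{proof}

Lemma \ref{l:one} still allows the posterior to sit at a few points on a sphere around $S$. The next lemma excludes this.

\begin{lemma}[Two Draws]\label{l:two}
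Let $t=2\tau$ and $\delta=u^{1/3}$. With probability tending to one, two independent posterior draws satisfy $|w^1(w^2)^\top|\le\delta P$, and $|\int b(f)\,d\Pi_n-S|\le C\delta\sqrt P$.
\end{lemma}

\begin{proof}
The set $\{f:|\hat b(f)|\le2\sqrt d\}$ depends on the data only through the design. W.h.p.\ it contains the functions described in Lemma \ref{l:one}. Restrict all expectations to designs for which it has positive prior mass, and let $\langle\cdot\rangle$ denote the posterior conditioned on it.

Given the design and $\varepsilon_\perp$, the likelihood depends on $S$ only through $\exp(S\cdot\hat b(f))$. So $\mu(S)=\langle\hat b\rangle$ is bounded and Lipschitz, and its Jacobian is the $d\times d$ covariance matrix $\mathsf V$ of $\hat b$ under $\langle\cdot\rangle$. For a Lipschitz map of a standard Gaussian vector, Stein's identity and its second-order form \cite{bz} state that $X=S\cdot\mu-\tr\nabla\mu$ satisfies
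\begin{equation}\label{e:stein}
\E X=0,\qquad\E X^2=\E|\mu|^2+\E\tr\big[(\nabla\mu)^2\big].
\end{equation}
In particular $\E|\mathsf V|^2\le\E X^2$. With $\bar w=\langle w\rangle$ we have $\tr\mathsf V=\langle|w|^2\rangle-|\bar w|^2$, and hence
\[
X=|\bar w|^2+X',\qquad X'=|S|^2+\langle S\cdot w\rangle-\langle|w|^2\rangle .
\]
By Lemma \ref{l:one}, $|X'|\le CuP$ w.h.p. Also $|X'|\le C(d+|S|^2)$ always, so $\E X'^2\le C(u^2+r^{1/4})P^2\le Cu^2P^2$.

The first identity in \eqref{e:stein} now gives $\E|\bar w|^2\le CuP$. Since $|\bar w|\le2\sqrt d+|S|$, it follows that $\E|\bar w|^4\le CuP^2$. Thus $\E|\mathsf V|^2\le\E X^2\le CuP^2$.

Let $\mathsf V'=\mathsf V+\bar w\otimes\bar w$, viewed as an $s\times s$ array of $m\times m$ blocks. For rows $i,i'$ of two independent draws,
\[
\langle(w_i^1\cdot w_{i'}^2)^2\rangle=\tr(\mathsf V'_{ii}\mathsf V'_{i'i'})\le|\mathsf V'|^2,
\]
which has expectation at most $CuP^2$. Markov's inequality gives $|w^1(w^2)^\top|\le\delta P$ and $|\bar w|\le\delta\sqrt P$ with probability $1-O(\delta)$. Lemma \ref{l:one} lets us remove the conditioning and replace $\hat b$ by $b$, because $|b(f)|\le2\ell\sqrt n$ always and $e^{-\eta P/2}\le n^{-4}$.
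\end{proof}

\section{Proofs of the Theorems}\label{s:main}

For a $P\times P$ matrix $A$, let $A_z$ denote its first $s$ columns and $A_\xi$ its last $m$ columns.

\begin{lemma}[Linearization]\label{l:lin}
Let $t=2\tau$. Every measurable $f$ with $\|h\|^2\le C\tau^2\omega$ and $|b(f)|\le C\sqrt P$ satisfies
\[
A(f)_z=\binom{\Gamma^{1/2}}{0}+O(\tau^{\gamma/4}),\qquad\sqrt n\,A(f)_\xi=\binom{b(f)}{0}+O(\tau^{\gamma/4}\sqrt P).
\]
\end{lemma}

\begin{proof}
The Hermite expansion gives $\|\nabla T_\tau\varphi\|^2\le\|\varphi\|^2/\tau$ for every $\varphi$. Thus $\|\nabla T_\tau h\|^2\le C\tau\omega$. Since $\nabla T_\tau g=e^{-\tau}T_\tau\nabla g$, the diagonal blocks of $M=M(f)$ satisfy $M_{zz}=\Gamma+O(\tau^{\gamma/4})$ and $\tr M_{\xi\xi}\le C\tau\omega$. Integration by parts in $\xi$ and self-adjointness of $T_\tau$ give
\[
M_{z\xi}=e^{-2\tau}\E[h\,(T_{2\tau}\nabla g)\,\xi^\top]+O(\tau\omega)=\Gamma^{1/2}b(f)/\sqrt n+O(\tau^{\gamma/4}\omega).
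\]
By interlacing, $s$ eigenvalues of $M$ exceed $\lambda_*=\lambda_{\min}(\Gamma)/2$, and the others are at most $C\tau\omega<1/\ell$. Fix a Lipschitz function $\chi$ that vanishes near zero and equals $\lambda^{-1/2}$ for $\lambda\ge\lambda_*$. Then $A(f)=\chi(M)M$.

A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So $\chi(M)=\operatorname{diag}(\Gamma^{-1/2},0)+O(\tau^{\gamma/4})$. Multiply by $M_z$ and by $M_\xi$, using $|M_\xi|\le C\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:bvm}]
Lemma \ref{l:one} with $t=r^{1/5}$ gives $\|h\|^2\le r^{\gamma/75}\omega\le\tau^2\omega$ outside posterior mass $n^{-4}$. From now on let $t=2\tau$. Let $\bar A=\int A(f)\,d\Pi_n$, and note that $|A(f)|\le\ell/\sqrt\tau\le n$ for all $f$. By Lemmas \ref{l:one}--\ref{l:lin}, with probability tending to one,
\begin{equation}\label{e:frob}
\sqrt n\,\bar A_\xi=\binom S0+O(\delta\sqrt P),\qquad\sqrt n\,\big(A(f^j)-\bar A\big)_\xi=\binom{w^j}0+O(\delta\sqrt P).
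\end{equation}
Moreover, $\bar A_z$ and $A(f^j)_z$ equal $\binom{\Gamma^{1/2}}0+O(\delta)$.

\emph{Gaussian coupling.} For $R\in O(m)$ put $\mathsf R=\operatorname{diag}(I_s,R)$. Replacing each $x_i$ by $\mathsf Rx_i$ and each $f^j$ by $f^j\circ\mathsf R^\top$ preserves the joint law of the data and the draws. It sends $S$ to $SR^\top$, $w^j$ to $w^jR^\top$, and $A$ to $\mathsf RA\mathsf R^\top$.

Stack $S,w^1,\dots,w^J$ into a matrix $Y$ with $(J+1)s$ rows. By adding $1/n$ times an independent standard Gaussian matrix to each $w^j$, we may assume that $Y$ has full rank. Lemmas \ref{l:one} and \ref{l:two} give $YY^\top=mI+O(\delta P)$ with probability tending to one.

Gram--Schmidt gives $Y=\mathsf L\mathsf Q$, where $\mathsf L$ is lower triangular with positive diagonal and $\mathsf Q$ is a frame. By invariance, $\mathsf Q$ is uniform and independent of $\mathsf L$. For a standard Gaussian matrix, the corresponding triangular factor has independent rows (Bartlett's decomposition). The first $s$ rows of $\mathsf L$ already have that law, because $S$ is standard Gaussian. Keep these rows, draw the others afresh from Bartlett's law, and call the result $\mathsf L'$.

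Then $\mathsf L'\mathsf Q$ is a standard Gaussian matrix with blocks $Z^0=S,Z^1,\dots,Z^J$. With probability tending to one, both triangular factors equal $\sqrt m\,(I+O(\delta))$. So \eqref{e:frob} holds with $Z^j$ in place of $w^j$.

\emph{From the Frobenius norm to the maximum norm.} Let $\mathcal R$ be any one of the resulting remainders in \eqref{e:frob}. The construction commutes with rotations, so the law of $\mathcal R^\top\mathcal R$ is invariant under conjugation by $O(m)$. For a fixed unit vector $v$, the pair $(|\mathcal Rv|,|\mathcal R|)$ therefore has the law it would have if $v$ were independent and uniform on the sphere. Gaussian concentration gives
\[
|\mathcal Rv|\le C|\mathcal R|\sqrt{\ell/m}\quad\text{with probability at least }1-n^{-2}.
\]
Write $v_p=(v_p',v_p'')\in\R^s\times\R^m$, and note that $|v_p'|\le C\sqrt{\Psi_p}$. Set $\zeta_p^j=(Z^jv_p'',0)$, which has the required covariance. After a union bound over $p\le P\le n$, the left side of the theorem is at most $C\delta(\sqrt\ell+\sqrt{n\Psi_p})$. Finally, $\delta\le C\ell^{-6}$.
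\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rate}]
Take $J=1$. A union bound for $\chi_s^2$ tails gives $\max_p|\zeta_p^0+\zeta_p^1|\le(2+o(1))\sqrt{\log P}$ with probability tending to one. Now use $\big||a_p(f)|-|a_p^0|\big|\le|a_p(f)-a_p^0|$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{t:cov} and \ref{t:power}]
Take $J=2$. Put $\mu_p=\sqrt{n\Psi_p}$ and
\[
\mathcal M^j=\max_{p:\,\mu_p\le\ell^3}\{|\zeta_p^j|-\ell^{-2}\mu_p\},\qquad j=0,1,2 .
\]
These variables are i.i.d., and they are nonnegative because some variable is null. With probability tending to one, all $|\zeta_p^j|$ are at most $C\sqrt\ell$. The $p$th term of $\sqrt n\,\mathcal D(f^j)$ then equals
\[
|\zeta_p^j|-\ell^{-2}\mu_p+O(\ell^{-3/2}+\ell^{-4}\mu_p).
\]
This is below $-\ell/2$ when $\mu_p>\ell^3$. Hence $\sqrt n\,\mathcal D(f^j)=\mathcal M^j+O(1/\ell)$. In the same way $\sqrt n\,\mathcal D_0=\mathcal M^0+O(1/\ell)$, where $\mathcal D_0$ is $\mathcal D$ with $a_p^0$ in place of $a_p(f)$.

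Nazarov's inequality \cite{cck} concerns the maximum of $N\ge2$ jointly Gaussian variables with arbitrary means and variances at least $1/2$. It states that this maximum lies in any interval of length $\lambda$ with probability at most $C\lambda\sqrt{\log N}$. For $\mu_p\le\ell^3$ we have $|v_p''|\to1$ uniformly. Approximate each $|\zeta_p^j|$ by a maximum over a $1/n$-net of the unit sphere in $\R^s$. It follows that $\mathcal M^j$ lies in any interval of length $O(1/\ell)$ with probability $o(1)$, uniformly in the interval.

Let $x_\beta$ be the $\beta$-quantile of $\mathcal M^0$, for fixed $\beta\in(0,1)$. Using one draw and then two, $\Pi_n(\sqrt n\,\mathcal D\le x_\beta)$ has mean $\beta+o(1)$ and second moment $\beta^2+o(1)$. So it converges to $\beta$ in probability. For every small $\epsilon'>0$ we conclude that $x_{1-\alpha-\epsilon'}\le\sqrt nR_\alpha\le x_{1-\alpha+\epsilon'}$ with probability tending to one. Hence $\PP_0(\mathcal D_0\le R_\alpha)\to1-\alpha$, which is Theorem \ref{t:cov}.

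A union bound shows that $x_\beta$, and with probability tending to one $\max_p|\zeta_p^0|$, are at most $(1+o(1))\sqrt{2\log P}$. Variable $p$ is selected when $(1-\ell^{-2})|\bar a_p|>R_\alpha$, and
\[
\sqrt n\,|\bar a_p|\ge(1-\ell^{-4})\mu_p-|\zeta_p^0|-\ell^{-4}.
\]
Since $|\zeta_p^0|$ is bounded in probability for any given $p$, both parts of Theorem \ref{t:power} follow.
\end{proof}

\section{Proofs of the Propositions}\label{s:props}

\begin{proof}[Proof of Proposition \ref{p:relu}]
Let $g_*$ be a ReLU network on $\R^s$ with between $1$ and $L-1$ hidden layers, width $K_*\le K$, and sum of squared parameters $\Lambda\le n$. We show that Assumption \ref{a:prior} holds with
\begin{equation}\label{e:delta}
\Delta=C\big\{n\|g_*-g\|^2+KL^2\ell^2(K_*+\Lambda)\big\}.
\end{equation}
Condition on $\mathsf A=(W_1W_1^\top)^{1/2}$. Its spectrum lies in $[1,2]$ with probability at least $1/2$.

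Define reference parameters as follows. Set all first-layer biases to $\beta=\sqrt L\,\ell$. For $x'\sim N(0,I_K)$, the vector $\mathsf A^{-1}\{\sigma(\mathsf Ax'+\beta\mathbf 1)-\beta\mathbf 1\}$ differs from $x'$ by at most $C\sqrt Ke^{-\beta^2/16}$ in $L^2$. Feed its first $s$ coordinates to $g_*$, merging this affine map into the first layer of $g_*$. Pad with layers that copy the nonnegative activations, and set all other parameters to zero. Since $g_*$ is $n^{L/2}$-Lipschitz, the resulting $G$ is within $1/n$ of $g_*$. The squares of the reference parameters, divided by their prior variances, sum to at most $CKL\ell^2(K_*+\Lambda)$.

Consider a box centered at these parameters. Its half-width is $n^{-C_1L}$ for the first-layer biases and for the incoming parameters of the units in use, including the output unit. There are at most $CKK_*L$ of these. Its half-width is $n$ for all other parameters. On the box, every activation is at most $n^{CL}(1+|x'|)$. By induction over layers, $G$ then changes by at most $1/n$ in $L^2$ if $C_1$ is large.

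Shifting a symmetric set by $\theta$ reduces its standard Gaussian measure by at most a factor $e^{-|\theta|^2/2}$. The box therefore has prior probability at least $\exp\{-CKL\ell^2(K_*+\Lambda)-CKK_*L^2\ell\}$. This proves \eqref{e:delta}, and (a) follows with $g_*=g$.

For (b), cut $g$ off smoothly at radius $1/\epsilon$ and mollify it at scale $\epsilon$. This changes it by $O(\epsilon)$ in $L^2$. By Fourier inversion the result is, up to $O(\epsilon)$, a mixture of ridge cosines whose total mass and frequencies are at most $\epsilon^{-C}$. Sample $\epsilon^{-C}$ terms as in \cite{bar}, and interpolate each cosine linearly on $\epsilon^{-C}$ knots, enlarging $C$ at each step. This gives a one-hidden-layer $g_*$ with $\|g_*-g\|\le C\epsilon$ and $K_*+\Lambda\le\epsilon^{-C}$. Take $\epsilon=n^{-2c}$, with $c<1/10$ so small that $\epsilon^{-C}\le P^{1/4}$. Then \eqref{e:delta} is $O(Pn^{-3c}+P^{3/4}\ell^4)=o(Pn^{-c})$.
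\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cov}]
Work in the coordinates whitened by the true $\Sigma$. Factor $\hat\Sigma=n^{-1}\sum_i x_ix_i^\top=\Theta\Theta^\top$, with $\Theta$ block lower triangular in $(z,\xi)$ and with symmetric positive definite diagonal blocks. This factor commutes with rotations of $\xi$, in the sense that it becomes $\mathsf R\Theta\mathsf R^\top$. W.h.p.\ $\|\Theta-I\|_{\rm op}\le C\omega$.

Any two whitening maps differ by an orthogonal matrix. Hence the procedure multiplies the prior covariance of each row of $W$ by $\hat\Sigma^{-1}$. Up to a common rotation, it reports the vectors
\[
A(f\circ\Theta)\,\Theta^{-1}v_p\big/|\Theta^{-1}v_p| .
\]

\emph{The prior.} The event that $|W|^2$ exceeds $\ell^2$ times its original prior mean has mass at most $e^{-cP\ell^2}$ under both priors. Since $\Lik$ has conditional mean one given the design, Lemma \ref{l:ev} makes this event negligible for both posteriors. Off it, the log-ratio of the priors is $O(KP\omega\ell^2)=o(\eta P)$. So Lemma \ref{l:one} holds with $e^{-\eta P/2}$ in place of $e^{-\eta P}$. Lemma \ref{l:two} conditions on the design and is unchanged.

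\emph{The functional.} Let $f$ satisfy the hypotheses of Lemma \ref{l:lin} and have the form $F(W\cdot)$. If $\varphi$ depends on at most $K+2s$ linear forms, then $\E\varphi(\Theta x)=\E[\varphi\varrho]$, where $\varrho$ is the ratio of the two Gaussian marginal densities. Diagonalizing gives $\log\varrho=\sum_i\theta_i(N_i^2-1)+O(K\omega^2)$, with $|\theta_i|\le C\omega$ and independent standard normal $N_i$. Thus $\varrho-1$ has $L^4$ norm at most $C\sqrt K\omega$, and $\PP(\varrho>2)\le2e^{-c/\sqrt\omega}$.

Taking $\varphi=h^2$ gives $\|h\circ\Theta\|^2\le C\tau^2\omega$. The difference $f_0\circ\Theta-f_0$ has norm $O(\omega)$ and depends only on $z$, so it does not contribute to $b$. For a unit $v\in\R^d$, let $\varphi_v(x)=\phi(z)^\top v\xi$. The $L^4$ norm of $\varphi_v\circ\Theta^{-1}-\varphi_v$ is at most $C\omega/\sqrt\tau$. Taking $\varphi=h\cdot(\varphi_v\circ\Theta^{-1})$ gives
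\[
|b(f\circ\Theta)-b(f)|\le C\sqrt n\,\|h\|\,\omega\,(\sqrt K+\tau^{-1/2})\le C\tau\sqrt P .
\]
Lemma \ref{l:lin} therefore applies to $f\circ\Theta$. Because $\Theta^{-1}$ is block lower triangular, its conclusion holds with $A(f\circ\Theta)\Theta^{-1}$ in place of $A(f)$. Also $|\Theta^{-1}v_p|=1+O(\omega)$. Rotational invariance is preserved, so the proofs in Appendix \ref{s:main} go through.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:limits}]
(a) Let $\PP_0$ correspond to $U_0=(I_s,0)$. For $p>s$, let $\PP_p$ replace $z_1$ by $z_1\cos\vartheta+x_p\sin\vartheta$, where $n\Gamma_{11}\sin^2\vartheta=(2-\epsilon)\log P$. Under $\PP_p$, variable $p$ has the required importance. As in Step 2 of Lemma \ref{l:ev}, the change $D_p$ in the regression function has sub-Gaussian norm $O(\vartheta)$. It equals $\vartheta x_p\partial_1g(z)$ up to an $L^2$ error $O(\vartheta^{1+\gamma})$.

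Let $\Lik_p=d\PP_p/d\PP_0$. Under $\PP_p$, $\log\Lik_p$ has mean $(1-\epsilon/2+o(1))\log P$ and variance $O(\log P)$. Hence $\Lik_p'=\Lik_p1\{\Lik_p\le P^{1-\epsilon/4}\}$ satisfies $\E_0|\Lik_p-\Lik_p'|\to0$.

Under $\PP_0$, the $\Lik_p'$ are i.i.d.\ given $\mathcal G=(z_i,y_i)_{i\le n}$. The expected conditional variance of their average is at most $P^{1-\epsilon/4}/m\to0$. Moreover, for $q\ne p$,
\[
\E_0\big(\E_0[\Lik_p\mid\mathcal G]\big)^2=\E_0[\Lik_p\Lik_q]=\big(\E e^{D_pD_q}\big)^n=\big(1+O(\vartheta^{2+2\gamma})\big)^n\to1 .
\]
Together these facts give $m^{-1}\sum_{p>s}\Lik_p\to1$ in $L^1(\PP_0)$. The event that some $p>s$ is selected thus has probability at most $\alpha+o(1)$ under $m^{-1}\sum_p\PP_p$, and hence under some $\PP_p$.

(b) Split $v_p$ into its component $v^\parallel$ in the span of the inputs and the remainder $v^\perp$. Then $\E_0|v^\parallel|^2=n/P$. The posterior is invariant under rotations that fix this span pointwise, and $|A(f)|^2\le\ell^2/\tau$. So the posterior mean of $|A(f)v^\perp|^2$ is at most $\ell^2/(\tau(P-n))$. Therefore
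\[
\E_0\int\psi_p^c\,d\Pi_n\le\frac{2\ell^2}{\tau}\Big(\frac nP+\frac1{P-n}\Big)\le\frac{6n\ell^2}{\tau P}.\qedhere
\]
\end{proof}

\end{document}
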